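# Dynamic Output-Feedback Synthesis without a Disturbance Record: Optimal Rates for Certified $H_\infty$ and $H_2$ Performance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies output-feedback synthesis for an unknown discrete-time linear system whose performance disturbance enters through unknown dynamics and is not recorded. Only the dimensions and a lag bound are known. During the experiment the disturbance is unit white Gaussian, and the data may also be corrupted by an independent noise on which no bound is given. We derive linear matrix inequalities that return a controller together with an $H_\infty$ or $H_2$ level that holds with prescribed probability. Suppose that the control channel is minimal, the experiment runs in a stable loop, the additional noise happens to be absent, and the model-based optimum is nonzero and attained. Then, with $N$ samples, the certified level approaches that optimum at the rate $(\log N/N)^{2/5}$ for $H_\infty$ and $N^{-1/2}$ for $H_2$. No method can improve either exponent on any plant with a nonzero optimum whose disturbance lag is at least two below the known bound. For some plants the logarithm is necessary as well.

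## I. INTRODUCTION

In this paper, we determine how well closed-loop performance can be certified from an experiment in which the disturbance was never measured. We consider the linear time-invariant (LTI) system

$$
\begin{pmatrix}x(t+1)\\ y(t)\end{pmatrix}=\begin{pmatrix}A&B\\ C&D\end{pmatrix}\begin{pmatrix}x(t)\\ u(t)\end{pmatrix}+v(t),\qquad v=\mathcal E(q^{-1})w+d, \tag{1}
$$

where $u$ is the control input, $y$ the output, $w$ the disturbance and $d$ the noise. The disturbance dynamics $\mathcal E$ is a polynomial matrix in the delay $q^{-1}$. The performance output $z$ is a known combination of present and past values of $y$ and $u$. All matrices in (1) are unknown. From a record of $u$ and $y$ we seek a stabilizing controller and a bound on (*a*) the $H_\infty$ norm or (*b*) the $H_2$ norm of the channel $w\to z$.

In the informativity framework, a quadratic matrix inequality (QMI) on the noise defines the plants consistent with the data, and a controller is designed for all of them [3]. Input-output data are treated in [2], [4], [5] under a known bound on the noise or on its cross-covariance. Unknown disturbance dynamics were addressed by Kristović, Jokić and Lazar [1], whose work is our starting point. They characterize synthesis with a common storage function by linear matrix inequalities (LMIs) and a line search. Their method needs the noise input matrix, a noise bound and a record of $w$. They argue in [1, Remark III.2] that the record is unavoidable when the disturbance dynamics is unknown.

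In a purely stochastic model, the disturbance spectrum is classically identifiable without a record [6]. Finite-sample control guarantees and uncertainty sets for random noise are given in [7]–[10], and [10] also certifies unknown covariances. For arbitrary noise, random inputs give estimates [11] and confidence sets [12] for the control channel, but not for the disturbance channel. The difficulty in (1) is that both kinds of signal are present. The noise can hide the peaks of the disturbance spectrum, and these peaks determine the $H_\infty$ norm. To our knowledge, neither a certificate nor its best possible accuracy is known in this setting.

The contributions are as follows. Throughout, $w$ is unit white Gaussian during the experiment, and $d$ is independent of $w$ and of a random probing input.

1. We give LMIs that certify stability and performance with probability $1-\delta$, for every plant (1) of known order and lag bound. They need no record of $w$, no bound on $d$ and no line search (Theorem IV.1).
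2. For a minimal control channel tested in a stable loop with $d=0$, the squared certified level exceeds that of any fixed stabilizing controller by $O_P((\log N/N)^{2/5})$ for $H_\infty$ and by $O_P(N^{-1/2})$ for $H_2$ (Theorem IV.2).
3. Both exponents are optimal on every plant with a nonzero optimum and with $\deg\mathcal E$ at least two below the lag bound (Theorem V.1). This covers all experiments and all methods, even if $(A,B,C,D)$ is known and the noise is known to be small.

The model has finitely many parameters, and its relevant part can be estimated at the rate $N^{-1/2}$. An $H_\infty$ certificate nevertheless cannot converge at that rate.

We use several classical tools: the instrument test of Anderson and Rubin [13], Welch's spectral estimate [14] with the Fejér–Korovkin taper, and the chi-square method for lower bounds [16]. The exponent $2/5$ is familiar from nonparametric estimation, where confidence statements are also known to be harder than estimation [15].

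*Notation.* We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $\star$ for blocks implied by symmetry. Transfer functions are written in the delay variable $\zeta$, and inequalities between them refer to $|\zeta|=1$. For a signal $g$, the matrix $\mathcal H_k(g)$ has the columns $\mathrm{col}(g(t-k+1),\dots,g(t))$, $t=0,\dots,N-1$. For a square-summable signal on $\mathbb Z$, $\mathcal H_k^0(g)$ has these columns for all $t\in\mathbb Z$. Finite signals are extended by zero. A quantity is $O_P(a_N)$ if its ratio to $a_N$ is bounded in probability as $N\to\infty$.

## II. PRELIMINARIES

### A. Output-feedback synthesis

Consider a known system and a controller,

$$
\begin{pmatrix}\bar x(t+1)\\ \bar z(t)\\ y_c(t)\end{pmatrix}=\begin{pmatrix}\bar A&\bar B_1&\bar B\\ \bar C_1&\bar D_1&\bar E\\ \bar C&0&0\end{pmatrix}\begin{pmatrix}\bar x(t)\\ \bar w(t)\\ u(t)\end{pmatrix}, \tag{2}
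$$

$$
\begin{pmatrix}x_c(t+1)\\ u(t)\end{pmatrix}=\begin{pmatrix}A_c&B_c\\ C_c&D_c\end{pmatrix}\begin{pmatrix}x_c(t)\\ y_c(t)\end{pmatrix}. \tag{3}
$$

For $\bar Q\succ0$, define

$$
\Pi:=\begin{pmatrix}
\bar Y&\star&\star&\star&\star&\star\\
I&\bar X&\star&\star&\star&\star\\
0&0&\bar Q&\star&\star&\star\\
\bar A\bar Y+\bar B\tilde C_c&\bar A+\bar BD_c\bar C&\bar B_1&\bar Y&\star&\star\\
\tilde A_c&\bar X\bar A+\tilde B_c\bar C&\bar X\bar B_1&I&\bar X&\star\\
\bar C_1\bar Y+\bar E\tilde C_c&\bar C_1+\bar ED_c\bar C&\bar D_1&0&0&I
\end{pmatrix}.
$$

The next statement is the standard linearizing change of variables [17], [18].

**Theorem II.1.** *For a symmetric $\bar X$, the following are equivalent.*

*i) There are a controller (3), of any order, and $P\succ0$ with upper left block $\bar X$, such that $V=\mathrm{col}(\bar x,x_c)^\top P\,\mathrm{col}(\bar x,x_c)$ satisfies*

$$
V(t+1)-V(t)+|\bar z(t)|^2-\bar w(t)^\top\bar Q\bar w(t)<0 \tag{4}
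$$

*whenever $(\bar x(t),x_c(t),\bar w(t))\ne0$.*

*ii) $\Pi\succ0$ for some symmetric $\bar Y$ and some $\tilde A_c,\tilde B_c,\tilde C_c,D_c$.*

*With $U=I-\bar X\bar Y$, a controller in i) is given by*

$$
B_c=U^{-1}(\tilde B_c-\bar X\bar BD_c),\quad C_c=\tilde C_c-D_c\bar C\bar Y,\quad A_c=U^{-1}\big(\tilde A_c-\bar X(\bar A\bar Y+\bar B\tilde C_c)\big)-B_c\bar C\bar Y.
$$

Arbitrary orders are allowed in i) because one can add stable dummy states and perturb the off-diagonal block of $P$ to full row rank. Neither operation changes $\bar X$.

### B. Random Hankel matrices

The following lemma is proved in the Appendix.

**Lemma II.2.** *Consider independent variables that are all standard Gaussian or all uniform on $\{-1,1\}$.*

*i) If $g_1,\dots,g_k$ are linear combinations of them with unit coefficient vectors, then $\sum g_i^2\le4k\log(5/\delta)$ with probability at least $1-\delta/3$.*

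*ii) Let them be the entries of a signal $g$ of fixed dimension, on an interval of length $N+O(L)$ containing $[1-L,N-1]$, where $2\le L\le N^{1/4}$. Then both $\mathcal H_L(g)\mathcal H_L(g)^\top/N$ and $\mathcal H^0_L(g)\mathcal H^0_L(g)^\top/N$ are within $O_P(\sqrt{L\log L/N})$ of $I$ in norm.*

## III. PROBLEM DEFINITION

### A. The plant and the controller

In (1), let $x,u,y,w$ have dimensions $n,m,p,m_w$, and let $l\ge1$ satisfy $\deg\mathcal E\le l$ and $n\le pl$. Put

$$
\chi(t):=\mathrm{col}\big(y(t-1),\dots,y(t-l),u(t-1),\dots,u(t-l)\big),
$$

$$
z(t):=C_1\chi(t+1),\qquad y_c(t):=C_2\chi(t), \tag{5}
$$

with known $C_1,C_2$. As in [1], the controller may use fewer sensors than the experiment. Unlike in [1], $z$ cannot contain $w$ itself.

For a stabilizing controller $\mathcal K$ of the form (3), let $T_{\mathcal K}$ be the closed-loop transfer function from $w$ to $z$. The model-based optima are

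$$
\gamma_*:=\inf_{\mathcal K}\|T_{\mathcal K}\|_\infty,\qquad \mu_*:=\inf_{\mathcal K}\|T_{\mathcal K}\|_2 .
$$

### B. The unknown matrices and the known data

The integers $n,m,p,m_w,l$ are known, while $A,B,C,D,\mathcal E$ are not. An upper bound on $m_w$ suffices, since $\mathcal E$ may have zero columns.

Choose a depth $K\ge n$ and put $L:=K+2l$. The experiment runs for $t=-L,\dots,N-1$ with

$$
u(t)=u_0(t)+\tilde u(t).
$$

Here $u_0$ is any causal feedback, possibly zero, and the probing signal $\tilde u$ has independent entries uniform on $\{-1,1\}$. We record $u,y,\tilde u$ and form $Z:=\mathcal H_{n+l+1}(\tilde u)$.

### C. The disturbance model

**Assumption III.1.** During the experiment, the $w(t)$ are independent standard Gaussian vectors. The signals $w$, $d$ and $\tilde u$ are mutually independent. $\square$

Thus $d$ may be any fixed sequence. The unit variance only fixes the units of $w$. It does not limit the effect of $w$ on the data, since $\mathcal E$ is unknown.

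Fix $\delta\in(0,1)$. Let $\lambda_0$ be the $\delta/3$-quantile of the least eigenvalue of $\mathcal H_L(w)\mathcal H_L(w)^\top/N$, which depends only on $N,L,m_w,\delta$. Set

$$
\eta:=4m(n+l+1)(n+p)(l+1)\log\frac5\delta,\qquad \lambda:=\lambda_0-\frac{4m_w(n+p)L^2}{N}\log\frac5\delta .
$$

Let $P_d$ be the orthogonal projector onto $\ker\mathcal H_{K+l}(d)$.

**Lemma III.2.** *Under Assumption III.1, with probability at least $1-\delta$,*

$$
\mathcal H_{l+1}(v)\,(\eta I-Z^\top Z)\,\mathcal H_{l+1}(v)^\top\succeq0, \tag{6}
$$

$$
\mathcal H_L(w)\,P_d\,\mathcal H_L(w)^\top\succeq\lambda NI. \tag{7}
$$

*Proof.* Condition on $v$, and let the rows of $G$ be an orthonormal basis of the row space of $\mathcal H_{l+1}(v)$. Lemma II.2 i), applied to the entries of $GZ^\top$, gives $\|GZ^\top\|^2\le\eta$ with probability at least $1-\delta/3$. This is (6).

Next condition on $d$ and write $I-P_d=G_d^\top G_d$, where $G_d$ has at most $(n+p)L$ orthonormal rows. In the same way, $\|\mathcal H_L(w)G_d^\top\|^2\le(\lambda_0-\lambda)N$ with probability at least $1-\delta/3$. The definition of $\lambda_0$ and a union bound finish the proof. $\blacksquare$

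Theorem IV.1 uses only (6) and (7), so these may instead be adopted as deterministic assumptions. For $d=0$, (7) is persistency of excitation with a known level.

### D. The set of plants consistent with data

Let $\tilde n:=n+ml$, and let the columns of $X_s$ be the $\tilde n$ leading left singular vectors of $\mathcal H_1(\chi)Z^\top$. This is an instrumented version of the projection in [1]. Define

$$
\xi:=X_s^\top\chi,\qquad \phi(t):=\mathrm{col}(\xi(t),u(t)),\qquad \psi(t):=\mathrm{col}(\xi(t+1),y(t)).
$$

With $\Phi:=\mathcal H_1(\phi)$ and $\Psi:=\mathcal H_1(\psi)$, let

$$
H=\begin{pmatrix}H_{11}&H_{12}\\ H_{12}^\top&H_{22}\end{pmatrix}:=\begin{pmatrix}\Psi\\-\Phi\end{pmatrix}(\eta I-Z^\top Z)\begin{pmatrix}\Psi\\-\Phi\end{pmatrix}^\top .
$$

We call the data *admissible* if $\lambda>0$ and $H_{22}\prec0$. This can be checked from the record. For admissible data, put

$$
\hat\Theta:=-H_{12}H_{22}^{-1},\quad \Xi:=H_{11}-H_{12}H_{22}^{-1}H_{12}^\top,\quad \epsilon:=N^{-1/2}+\sqrt{\|\Xi\|\,\|H_{22}^{-1}\|}.
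$$

**Lemma III.3.** *Let the data be admissible and let (6) hold. Then there are a matrix $\Theta$ with $\|\Theta-\hat\Theta\|\le\epsilon$ and a polynomial matrix $\mathcal B$ of degree at most $l$ such that every trajectory of (1) satisfies*

$$
\psi=\Theta\phi+r,\qquad r=\mathcal B(q^{-1})v. \tag{8}
$$

*A controller stabilizes (1), (5) if and only if it stabilizes (8), (5).*

*Proof.* Let $s(t):=\mathrm{col}(x(t-l),u(t-1),\dots,u(t-l))\in\mathbb R^{\tilde n}$. Iterating (1) gives

$$
\chi=\mathcal Os+\mathcal F_1(q^{-1})v,\qquad \begin{pmatrix}s(t+1)\\ y(t)\end{pmatrix}=\begin{pmatrix}A_s&B_s\\ C_s&D\end{pmatrix}\begin{pmatrix}s(t)\\ u(t)\end{pmatrix}+\mathcal F_2(q^{-1})v(t), \tag{9}
$$

where $\mathcal F_1,\mathcal F_2$ have degree at most $l$ and $\mathcal F_1(0)=0$.

The square matrix $\Upsilon:=X_s^\top\mathcal O$ is invertible. Indeed, if $c^\top\Upsilon=0$, the row $(c^\top\ 0)\Phi$ lies in the row space of $\mathcal H_{l+1}(v)$. Then (6) and $H_{22}\prec0$ force $c=0$.

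Substituting $s=\Upsilon^{-1}(\xi-X_s^\top\mathcal F_1v)$ in (9) yields (8) with

$$
\Theta=\mathrm{diag}(\Upsilon,I)\begin{pmatrix}A_s&B_s\\ C_s&D\end{pmatrix}\mathrm{diag}(\Upsilon^{-1},I). \tag{10}
$$

The realizations $(A_s,B_s,C_s,D)$ and $(A,B,C,D)$ have the same transfer function, and $\det(I-\zeta A_s)=\det(I-\zeta A)$. Hence their closed loops have the same nonzero eigenvalues.

Finally, the rows of $\Psi-\Theta\Phi$ lie in the row space of $\mathcal H_{l+1}(v)$. By (6),

$$
0\preceq(I\ \ \Theta)H(I\ \ \Theta)^\top=\Xi+(\Theta-\hat\Theta)H_{22}(\Theta-\hat\Theta)^\top ,
$$

which gives the norm bound. $\blacksquare$

### E. The set of disturbance spectra consistent with data

The disturbance enters (8) through $\mathcal R:=\mathcal B\mathcal E$. Write

$$
S(\zeta):=\mathcal R(\zeta)\mathcal R(\zeta)^*=\sum_{|k|\le2l}S_k\zeta^k,\qquad \mathbf S:=(S_{i-k})_{i,k=0}^{K-1}.
$$

We bound these from above using the residual $\hat r:=\psi-\hat\Theta\phi$. Define

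$$
\Gamma:=\frac{1+\epsilon}{\lambda N}\Big(\mathcal H_K(\hat r)\mathcal H_K(\hat r)^\top+\epsilon\|\mathcal H_K(\phi)\|^2I\Big).
$$

With the unit vector $h_i:=\sqrt{2/(K+1)}\,\sin\frac{\pi(i+1)}{K+1}$, $0\le i<K$, let

$$
\Lambda(\zeta):=\big(h_0I\ \ h_1\zeta I\ \cdots\ h_{K-1}\zeta^{K-1}I\big),\qquad \beta:=\frac{8\pi^2l^3}{K^2},
$$

$$
F(\zeta):=\big(\Lambda(\zeta)\Gamma^{1/2}\ \ \sqrt{\beta\|\Gamma\|}\,I\big).
$$

**Lemma III.4.** *Let the data be admissible and let (6), (7) hold. Then $\mathbf S\preceq\Gamma$ and $S\preceq FF^*$.*

*Proof.* Since $r=\mathcal Rw+\mathcal Bd$,

$$
\mathcal H_K(r)=\mathbf T_w\mathcal H_L(w)+\mathbf T_d\mathcal H_{K+l}(d), \tag{11}
$$

where $\mathbf T_w,\mathbf T_d$ are the convolution matrices of $\mathcal R,\mathcal B$, and $\mathbf T_w\mathbf T_w^\top=\mathbf S$. Multiplication by $P_d$ removes the second term. Thus (7) gives

$$
\lambda N\mathbf S\preceq\mathcal H_K(r)P_d\mathcal H_K(r)^\top\preceq\mathcal H_K(r)\mathcal H_K(r)^\top .
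$$

Insert $r=\hat r+(\hat\Theta-\Theta)\phi$ and apply Young's inequality with the weights $1+\epsilon$ and $1+1/\epsilon$. This gives $\mathbf S\preceq\Gamma$.

Next, $\Lambda\mathbf S\Lambda^*=\sum_ka_kS_k\zeta^k$ with $a_k:=\sum_ih_ih_{i+k}$ and $a_1=\cos\frac\pi{K+1}$. The number $2(1-a_k)$ is the squared distance between $h$ and its shift by $k$. The triangle inequality therefore gives

$$
0\le1-a_k\le k^2(1-a_1)\le\frac{\pi^2k^2}{2K^2}.
$$

Since $\|S_k\|\le\|S_0\|$, summation over $|k|\le2l$ yields

$$
\|S-\Lambda\mathbf S\Lambda^*\|\le\beta\|S_0\|. \tag{12}
$$

As $\|S_0\|\le\|\Gamma\|$, we obtain $S\preceq\Lambda\Gamma\Lambda^*+\beta\|\Gamma\|I=FF^*$. $\blacksquare$

Relations (8) and (10)–(12) hold whenever $\Upsilon$ is invertible, whether or not (6) and (7) do.

### F. The control problem

A *procedure* chooses its inputs from past outputs and from internal randomness, which takes the place of $\tilde u$ in Assumption III.1. It then returns a controller (3) and a level, possibly $\infty$. It *errs* if the level is finite and the controller either does not stabilize the plant or has a closed-loop norm above the level. It is *$\delta$-valid* if it errs with probability at most $\delta$ for every plant (1) with the given integers and every noise allowed by Assumption III.1.

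**Problem III.5.** For (*a*) the $H_\infty$ norm and (*b*) the $H_2$ norm, construct a $\delta$-valid procedure, and find the fastest rate at which the level of such a procedure can approach the model-based optimum. $\square$

## IV. CONTROLLER SYNTHESIS

Both synthesis methods use the data-based model

$$
\psi=\hat\Theta\phi+r+\sqrt\epsilon\,w_\Delta,\qquad z_\Delta=\sqrt\epsilon\,\phi,\qquad \bar z=\mathrm{col}(z,z_\Delta), \tag{13}
$$

together with (5) and the shift register that forms $\chi$. They differ in how $r$ is generated.

*The $H_\infty$ model.* Let $r=F(q^{-1})\hat w$, with $F$ realized by a delay line. Take $\bar w=\mathrm{col}(\hat w,w_\Delta)$ and $\bar Q=\mathrm{diag}(\gamma^2I,I)$. This is a system (2), and we denote its matrix $\Pi$ by $\Pi_\infty$.

*The $H_2$ model.* Let $r$ be the output of a shift register with no input. From the initial state $\mathbf b=\mathrm{col}(b(0),\dots,b(2l))$, it produces the sequence $b$ followed by zeros. Take $\bar w=w_\Delta$ and $\bar Q=I$. Denote the resulting $\Pi$ by $\Pi_2$, and let $\bar X_b$ be the diagonal block of $\bar X$ that belongs to this register. Define a linear map $\mathcal M$ between symmetric matrices by

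$$
\mathbf b^\top\mathcal M(M)\mathbf b=\mathrm{tr}\big(M\,\mathcal H_K^0(b)\mathcal H_K^0(b)^\top\big).
$$

**Theorem IV.1.** *Let the data be admissible and let (6), (7) hold. Let $\mathcal K$ be reconstructed as in Theorem II.1.*

*a) If $\Pi_\infty\succ0$, then $\mathcal K$ stabilizes the plant and $\|T_{\mathcal K}\|_\infty\le\gamma$.*

*b) If*

$$
\Pi_2\succ0,\qquad M\succeq0,\qquad \bar X_b\preceq\mathcal M(M),\qquad \mathrm{tr}(M\Gamma)\le\mu^2, \tag{14}
$$

*then $\mathcal K$ stabilizes the plant and $\|T_{\mathcal K}\|_2\le\mu$.*

*The conditions are LMIs in the decision variables, including $\gamma^2$ and $\mu^2$. Under Assumption III.1, returning any solution, and the level $\infty$ if there is none or the data are not admissible, is a $\delta$-valid procedure.*

*Proof.* Close the loop $w_\Delta=\epsilon^{-1}(\Theta-\hat\Theta)z_\Delta$. Then (13) becomes $\psi=\Theta\phi+r$, and $|w_\Delta|\le|z_\Delta|$ by Lemma III.3. Hence (4) remains true with these two signals deleted. In both cases $V$ is a strict Lyapunov function, so $\mathcal K$ stabilizes the plant by Lemma III.3. If $T_r$ denotes the closed-loop transfer function of (8) from $r$ to $z$, then

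$$
T_{\mathcal K}=T_r\mathcal R. \tag{15}
$$

In case a), (4) gives $\|T_rF\|_\infty\le\gamma$. By Lemma III.4,

$$
T_{\mathcal K}T_{\mathcal K}^*=T_rST_r^*\preceq T_rFF^*T_r^*\preceq\gamma^2I.
$$

In case b), start the register at $\mathbf b$ and all other states at zero. Summing (4) gives $\|T_rb\|_2^2\le\mathbf b^\top\bar X_b\mathbf b$. Let $b$ run through the coefficient sequences of the columns of $\mathcal R$. The matrices $\mathcal H_K^0(b)\mathcal H_K^0(b)^\top$ then sum to $\mathbf S$. Hence

$$
\|T_{\mathcal K}\|_2^2\le\mathrm{tr}(M\mathbf S)\le\mathrm{tr}(M\Gamma)\le\mu^2 .
$$

Validity follows from Lemma III.2. $\blacksquare$

For finite $N$ these conditions are only sufficient. The next theorem bounds their conservatism against any controller designed with the true model. Let $\gamma_N,\mu_N$ be the infima of the feasible levels, with the value $\infty$ for inadmissible data. For the noise on the interval of the experiment, put

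$$
\sigma:=N^{-1/2}\|\mathcal H_L^0(d)\|.
$$

For white Gaussian noise, $\sigma$ is close to the standard deviation by Lemma II.2. The procedure does not know $\sigma$.

**Theorem IV.2.** *Let Assumption III.1 hold, with $d$ deterministic and $\sigma\le1$. Let $(A,B)$ be controllable, and let $(C,A)$ be observable with observability index at most $l$. Let $u_0$ be generated by a fixed stabilizing controller (3), which may be zero for a stable plant, and let the initial state of the loop be $O_P(1)$. Then, for every stabilizing controller $\mathcal K$, the following hold.*

*a) With $K=\lceil(N/\log N)^{1/5}\rceil$,*

$$
\gamma_N^2\le\|T_{\mathcal K}\|_\infty^2+O_P\big((\log N/N)^{2/5}+\sigma\big).
$$

*b) There is $K_0$ such that, for every fixed $K\ge K_0$,*

$$
\mu_N^2\le\|T_{\mathcal K}\|_2^2+O_P\big(N^{-1/2}+\sigma\big).
$$

*Proof.* In Step 1 we bound the data. In Steps 2 and 3 we estimate $\epsilon$ and $\Gamma$. In Steps 4 and 5 we construct feasible solutions from $\mathcal K$.

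*Step 1.* The norm $g\mapsto N^{-1/2}\|\mathcal H_L^0(g)\|$ is shift invariant and dominates $N^{-1/2}\|\mathcal H_k(g)\|$ for $k\le L$. A stable filter increases it by at most the sum of the norms of its impulse response coefficients. It is $O_P(1)$ for $\tilde u$ and $w$ by Lemma II.2, and for $d$ by hypothesis.

During the experiment, each loop signal is the output of a fixed stable filter driven by $(\tilde u,w,d)$, plus a transient of energy $O_P(1)$. Since $\|X_s\|=1$,

$$
\|\mathcal H_K(\phi)\|,\ \|\Phi\|,\ \|\mathcal H_{l+1}(v)\|=O_P(\sqrt N). \tag{16}
$$

If a signal $g$ is independent of $\tilde u$ and has energy $O_P(N)$, its conditional variance gives $\mathcal H_1(g)Z^\top=O_P(\sqrt N)$. The same bound holds for the transient, by the Cauchy–Schwarz inequality. In particular,

$$
\mathcal H_{l+1}(v)Z^\top=O_P(\sqrt N). \tag{17}
$$

*Step 2.* Each sample autocorrelation of $\tilde u$ has variance $O(1/N)$, and the impulse responses of the loop are summable. With Step 1, this gives

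$$
N^{-1}\mathcal H_1(\mathrm{col}(s,u))Z^\top\to J
$$

in probability, where $J$ collects the first $n+l+1$ impulse response coefficients from $\tilde u$ to $\mathrm{col}(s,u)$.

The matrix $J$ has full row rank. Indeed, starting from rest with $v=0$, a real-valued $\tilde u$ can generate any sequence $u$ of length $n+l+1$. By controllability, such sequences reach every value of $\mathrm{col}(s,u)$.

By observability, $\mathcal O$ has full column rank. By (9) and (17), $\mathcal H_1(\chi)Z^\top/N$ converges to a matrix of rank $\tilde n$ with image $\mathrm{im}\,\mathcal O$. So $X_sX_s^\top$ converges to the projector onto $\mathrm{im}\,\mathcal O$, and $\Upsilon^\top\Upsilon\to\mathcal O^\top\mathcal O\succ0$. We may therefore work on an event of probability tending to one on which $\Upsilon$, $\Upsilon^{-1}$, $\Theta$ and $\mathcal B$ are bounded by constants.

Moreover, $\Phi Z^\top/N-\mathrm{diag}(\Upsilon,I)J\to0$. With (16), there is $c_0>0$ such that, with probability tending to one,

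$$
-H_{22}=\Phi Z^\top Z\Phi^\top-\eta\Phi\Phi^\top\succeq c_0N^2I.
$$

Let $H'$ be $H$ with $\Psi$ replaced by $\Psi-\Theta\Phi=\mathcal H_1(r)$. By (16) and (17), $H_{11}'=O_P(N)$ and $H_{12}'=O_P(N^{3/2})$. Also,

$$
\Xi=H_{11}'-H_{12}'H_{22}^{-1}H_{12}'^\top,\qquad \hat\Theta-\Theta=-H_{12}'H_{22}^{-1}.
$$

Since $\epsilon\ge N^{-1/2}$, it follows that

$$
\epsilon=O_P(N^{-1/2}),\qquad \|\hat\Theta-\Theta\|=O_P(\epsilon). \tag{18}
$$

*Step 3.* Put $\vartheta:=\sqrt{L\log L/N}+\sigma$. Lemma II.2 ii) gives $\lambda=1+O(\sqrt{L\log L/N})$, so the data are admissible with probability tending to one.

The norms of $\mathbf T_w$ and $\mathbf T_d$ are bounded independently of $K$. By (11), (16) and (18),

$$
N^{-1/2}\|\mathcal H_K(\hat r)-\mathbf T_w\mathcal H_L(w)\|=O_P(N^{-1/2}+\sigma).
$$

Lemma II.2 ii), relation (12) and $\Lambda\Lambda^*=I$ now give

$$
\|\Gamma-\mathbf S\|=O_P(\vartheta),\qquad \|FF^*-S\|_\infty=O_P(\vartheta+K^{-2}). \tag{19}
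$$

Below, $c_1,c_2,\dots$ denote nonnegative quantities that are $O_P(1)$.

*Step 4.* Connect $\mathcal K$ to (8). By (10), the closed loop is a fixed stable system, up to bounded and boundedly invertible transformations of its state and of $r$. By (18), replacing $\Theta$ with $\hat\Theta$ preserves stability with probability tending to one. It changes the transfer functions from $r$ to $z$ and to $\phi$ by $O_P(\epsilon)$ in the $H_\infty$ norm.

By (15) and (19), the gain $\gamma_0$ from $\hat w$ to $z$ in the $H_\infty$ model thus satisfies

$$
\gamma_0^2\le\|T_{\mathcal K}\|_\infty^2+O_P(\vartheta+K^{-2}).
$$

At every frequency, and for small $\epsilon$,

$$
|z|^2+|z_\Delta|^2\le\big(\gamma_0|\hat w|+c_1\sqrt\epsilon\,|w_\Delta|\big)^2+c_1\epsilon\big(|\hat w|+|w_\Delta|\big)^2\le(\gamma_0^2+c_2\epsilon)|\hat w|^2+\tfrac12|w_\Delta|^2 .
$$

By the bounded real lemma [20] and Theorem II.1, $\Pi_\infty\succ0$ is feasible whenever $\gamma^2>\gamma_0^2+c_2\epsilon$. The stated $K$ makes both $\sqrt{L\log L/N}$ and $K^{-2}$ of order $(\log N/N)^{2/5}$. This proves a).

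*Step 5.* Connect $\mathcal K$ to the $H_2$ model, first with $\Theta$ in place of $\hat\Theta$ and with $\epsilon=0$. Let $\tilde A$ be the closed-loop state matrix and $P_0$ the observability Gramian of $z$. Let $P_1-\tilde A^\top P_1\tilde A=I$. Both $P_0$ and $P_1$ are bounded.

Now return to the actual model, with closed-loop state $\tilde x$, and take $P=P_0+\tau P_1$ with $0<\tau\le1$. The left side of (4) is at most

$$
-(\tau-c_3\epsilon)|\tilde x|^2+c_3\sqrt\epsilon\,|\tilde x||w_\Delta|-(1-c_3\epsilon)|w_\Delta|^2 .
$$

This is negative definite for a suitable $\tau=c_4\epsilon$ and small $\epsilon$. By Theorem II.1, $\Pi_2\succ0$ has a solution with

$$
\mathbf b^\top\bar X_b\mathbf b\le\|T_rb\|_2^2+c_5\epsilon|\mathbf b|^2\quad\text{for all }\mathbf b. \tag{20}
$$

It remains to construct $M$. Write $T_r=\mathcal N/\mathcal D$, where $\mathcal D(\zeta)=\det(I-\zeta\tilde A)$ does not depend on the data. The polynomial matrix $\mathcal N$ has bounded coefficients and degree at most some fixed $k_0$.

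The Fourier series of the positive function $|\mathcal D|^{-2}$ converges uniformly. Choose $k\ge k_0+2l$ such that its $k$-th partial sum is positive. By the Fejér–Riesz theorem, this sum equals $|\mathcal D_k|^2$ for a real polynomial $\mathcal D_k$ of degree at most $k$.

Put $\mathcal G:=\mathcal D_k\mathcal N$. If $\deg b\le2l$, then $|\mathcal Nb|^2$ is a trigonometric polynomial of degree at most $k$. Its integrals against $|\mathcal D|^{-2}$ and $|\mathcal D_k|^2$ therefore agree, so

$$
\|\mathcal Gb\|_2=\|T_rb\|_2. \tag{21}
$$

For $K\ge K_0:=\max(n,k+k_0+1)$, let $\mathbf g:=(\mathcal G_{K-1}\ \cdots\ \mathcal G_0)$ be the coefficient matrix of $\mathcal G$, and let $M:=\mathbf g^\top\mathbf g+c_5\epsilon I$. We have $\mathbf b^\top\mathcal M(\mathbf g^\top\mathbf g)\mathbf b=\|\mathcal Gb\|_2^2$ and $\mathcal M(I)=KI$. Thus (20) and (21) give $\bar X_b\preceq\mathcal M(M)$. Finally, for fixed $K$, (19), (21) and (15) give

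$$
\mathrm{tr}(M\Gamma)=\|\mathcal G\mathcal R\|_2^2+O_P(\vartheta)=\|T_{\mathcal K}\|_2^2+O_P(N^{-1/2}+\sigma).
$$

This proves b). $\blacksquare$

**Remark IV.3.** The depth $K_0$ need not be known. One may solve (14) for all $n\le K\le\sqrt N$, with $\delta/(2K^2)$ in place of $\delta$, and keep the best level. This is $\delta$-valid by a union bound. For $d=0$, both levels then converge in probability to the model-based optima from above, in the sense that their excess over the optima tends to zero. The stated rates apply when the optima are attained.

White Gaussian sensor or process noise of any size can be counted as part of $w$, and is then covered by the case $d=0$. $\square$

**Remark IV.4.** Minimality cannot be dropped from Theorem IV.2. Suppose the transfer function from $u$ to $y$ has degree less than $n$. Take its minimal realization, add disconnected unstable modes up to order $n$, set $\mathcal E=0$, and represent the remaining part of $y$ as output noise. This plant produces data with the same law and cannot be stabilized. So every $\delta$-valid procedure returns a finite level with probability at most $\delta$. $\square$

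## V. LIMITS OF CERTIFICATION

For $d=0$ and a fixed $K>2l$, (18) and (19) estimate the control channel and the disturbance spectrum at the rate $N^{-1/2}$. We now show that no $H_\infty$ certificate can achieve this rate.

**Theorem V.1.** *Fix $\delta\in(0,1)$, an initial state, and a plant (1) with $\deg\mathcal E\le l-2$ whose optimum for the norm considered is finite and nonzero. Let the data be generated with $d=0$. There is $c>0$ such that, for all large $N$, the level $\gamma$ or $\mu$ returned by any $\delta$-valid procedure using $N$ samples satisfies the following.*

*a) $\Pr(\gamma\le\gamma_*+cN^{-2/5})\le6\delta$.*

*b) If there is a nondegenerate interval of frequencies on which $\|T_{\mathcal K}(e^{j\omega})\|\ge\gamma_*$ for every stabilizing $\mathcal K$, then $\Pr\big(\gamma\le\gamma_*+c(\log N/N)^{2/5}\big)\le6\delta$.*

*c) $\Pr(\mu\le\mu_*+cN^{-1/2})\le6\delta$.*

*It suffices that the procedure be valid for the true $(A,B,C,D)$ and for stationary Gaussian noise with spectral density at most $\kappa\,\mathcal E\mathcal E^*$. Here $\kappa\in(0,1]$ is any fixed number, on which $c$ may depend.*

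*Proof.* In Step 1 we construct plants whose data are hard to distinguish from the true data. In Step 2 we show that every nearly optimal controller has almost maximal gain on a large set of frequencies. Steps 3 and 4 combine these facts.

*Step 1.* For a real scalar polynomial $\alpha$ of degree at most 2, consider the plant with $\mathcal E$ replaced by $\alpha\mathcal E$. It has the same stabilizing controllers, and its closed loop is $\alpha T_{\mathcal K}$.

Give it the noise $d=\mathcal E(q^{-1})w_1$, where $w_1$ is an independent stationary Gaussian signal with spectral density $(1-|\alpha|^2)_+I$. Then $v=\mathcal E(q^{-1})\tilde w$, where $\tilde w:=\alpha(q^{-1})w+w_1$ has spectral density $(1+f)I$ with

$$
f:=(|\alpha|^2-1)_+ .
$$

The output of the procedure is a function of its internal randomness and of $N+l$ samples of $\tilde w$. For the true plant it is the same function of $w$. It therefore suffices to compare the laws $P_0=\mathcal N(0,I)$ and $P_\alpha=\mathcal N(0,I+E)$ of these samples, where $E\succeq0$ is the Toeplitz matrix with symbol $fI$. By Parseval's identity,

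$$
\|E\|\le\max f,\qquad \|E\|_F^2\le\frac{m_w(N+l)}{2\pi}\int_{-\pi}^{\pi}f^2\,d\omega. \tag{22}
$$

For two such laws with $\|E_1\|,\|E_2\|\le1/2$, a Gaussian integral gives

$$
\mathbb E_0\Big[\frac{dP_{\alpha_1}}{dP_0}\frac{dP_{\alpha_2}}{dP_0}\Big]=\det(I-E_1E_2)^{-1/2}\le\exp\mathrm{tr}(E_1E_2). \tag{23}
$$

The inequality holds because the eigenvalues of $E_1E_2$ lie in $[0,1/4]$. In particular, the total variation distance between $P_\alpha$ and $P_0$ is at most $\frac12(\exp\|E\|_F^2-1)^{1/2}$.

For $\theta\in(0,\pi)$, let $g_\theta(\omega):=(\cos\omega-\cos\theta)^2/4$. For $\theta\in\{0,\pi\}$, let $g_\theta(\omega):=(1-\cos(\omega-\theta))/2$. In both cases $0\le g_\theta\le1$. Given $0<\tau\le1/2$, the Fejér–Riesz theorem provides a real $\alpha_\theta$ of degree at most 2 with

$$
|\alpha_\theta(e^{j\omega})|^2=(1+\tau)(1-\kappa g_\theta(\omega)).
$$

The associated noise has spectral density at most $\kappa\mathcal E\mathcal E^*$.

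Fix $\theta_0\in(0,\pi/2)$ and let $\mathcal I:=\{0,\pi\}\cup[\theta_0,\pi-\theta_0]$. Uniformly for $\theta\in\mathcal I$ and $\omega\in[0,\pi]$, $g_\theta(\omega)$ is at least a constant times $(\omega-\theta)^2$. The function $f_\theta$ is even, is at most $\tau$, and vanishes unless $\kappa g_\theta<\tau$. Its support in $[0,\pi]$ thus lies within $O(\sqrt\tau)$ of $\theta$. So the last expression in (22) is at most

$$
\rho:=c_1N\tau^{5/2}, \tag{24}
$$

with a constant $c_1$ independent of $N$, $\tau$ and $\theta\in\mathcal I$.

*Step 2.* There is a probability measure $\nu$ on $[0,\pi]$ such that

$$
\int\|T_{\mathcal K}(e^{j\omega})\|^2\,d\nu(\omega)\ge\gamma_*^2\quad\text{for every stabilizing }\mathcal K. \tag{25}
$$

Indeed, the closed-loop maps $T_{\mathcal K}$ form a convex set by the Youla parametrization [20]. Hence the continuous functions on $[0,\pi]$ that dominate some $\|T_{\mathcal K}(e^{j\omega})\|^2$ form a convex set. It is disjoint from the open convex set of functions with maximum below $\gamma_*^2$.

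By the Hahn–Banach theorem, a nonzero continuous functional separates the two sets. It is bounded above on the second set, so it is positive. After normalization it is a probability measure satisfying (25). Choose $\theta_0$ so small that $\nu(\mathcal I)\ge3/4$.

If $\|T_{\mathcal K}\|_\infty^2\le(1+\tau/4)\gamma_*^2$, then (25) implies

$$
\nu\big\{\theta:\|T_{\mathcal K}(e^{j\theta})\|^2>(1-\tau/4)\gamma_*^2\big\}\ge\tfrac12. \tag{26}
$$

*Step 3.* Take $\tau=c_2N^{-2/5}$. By (24), for small $c_2$ all the laws $P_{\alpha_\theta}$, $\theta\in\mathcal I$, are within $\delta/4$ of $P_0$ in total variation. Let $\Omega_\theta$ be the event that the returned pair would be an error for the plant with $\alpha_\theta\mathcal E$. Validity gives $P_0(\Omega_\theta)\le5\delta/4$.

Let $\Omega$ be the event that the procedure does not err on the true plant and returns $\gamma^2\le(1+\tau/4)\gamma_*^2$. On $\Omega$, every $\theta$ in the set (26) satisfies

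$$
\|\alpha_\theta T_{\mathcal K}\|_\infty^2>(1+\tau)(1-\tau/4)\gamma_*^2>(1+\tau/4)\gamma_*^2\ge\gamma^2,
$$

so $\Omega_\theta$ occurs. Those $\theta$ that also lie in $\mathcal I$ have $\nu$-measure at least $1/4$. By Fubini's theorem,

$$
\tfrac14P_0(\Omega)\le\int_{\mathcal I}P_0(\Omega_\theta)\,d\nu(\theta)\le\tfrac54\delta .
$$

Adding the probability of an error on the true plant gives $P_0(\gamma^2\le(1+\tau/4)\gamma_*^2)\le6\delta$. This proves a).

*Step 4.* For b), shrink the interval and $\theta_0$ so that the interval lies in $\mathcal I$. Choose $k\ge c_3/\sqrt\tau$ points $\theta_i$ in it such that the functions $f_{\theta_i}$ have disjoint supports. We have $0\le\mathrm{tr}(E_iE_{i'})\le\rho$. Applying (22) to the average of the $f_{\theta_i}$ gives

$$
\frac1{k^2}\sum_{i,i'}\mathrm{tr}(E_iE_{i'})=\Big\|\frac1k\sum_iE_i\Big\|_F^2\le\frac\rho k .
$$

By (23) and the bound $e^x-1\le xe^\rho$ on $[0,\rho]$, the uniform mixture of these $k$ laws has chi-square divergence at most $\rho e^\rho/k$ from $P_0$.

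Take $\tau=c_4(\log N/N)^{2/5}$, with $c_4$ so small that $\rho\le\frac1{10}\log N$. Since $k$ is at least of order $(N/\log N)^{1/5}$, the divergence tends to zero. Returning $\gamma^2<(1+\tau)\gamma_*^2$ is an error for each of the $k$ plants. This event therefore has $P_0$-probability at most $\delta+o(1)$, which proves b).

For c), take the constant $\alpha=\sqrt{1+\tau}$ with $\tau=c_5N^{-1/2}$. By (22), $P_\alpha$ is within $\delta$ of $P_0$ for small $c_5$. Returning $\mu^2<(1+\tau)\mu_*^2$ is an error for this plant, so it has $P_0$-probability at most $2\delta$. $\blacksquare$

**Remark V.2.** For strict passivity the record is indeed necessary, in agreement with [1]. The choice $\alpha=-1$ leaves the law of the data unchanged and replaces $T_{\mathcal K}$ by $-T_{\mathcal K}$. These cannot both be strictly passive. A procedure with error probability at most $\delta$ therefore certifies strict passivity with probability at most $2\delta$, for every $N$. $\square$

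## VI. EXAMPLE

We give a plant on which the upper and lower bounds agree, including the logarithm. Consider the feedforward problem

$$
x(t+1)=u(t)+w(t-1),\qquad y_1=x,\qquad y_2=w,
$$

with $z=\mathrm{col}(y_1,u)$, $y_c(t)=y_2(t-1)$ and $l=3$. The procedure does not know that $y_2$ equals $w$. The control channel is stable and minimal, and $\deg\mathcal E=1$.

Every stabilizing controller gives $u=Q(q^{-1})w$ for a stable $Q$. Hence, at every frequency,

$$
\|T_{\mathcal K}(\zeta)\|^2=|Q(\zeta)+\zeta|^2+|Q(\zeta)|^2\ge\tfrac12 ,
$$

with equality for $u=-y_c/2$. Thus $\gamma_*=\mu_*=1/\sqrt2$, both optima are attained, and the hypothesis of Theorem V.1 b) holds.

Let $d=0$ and $\delta<1/6$. By Theorems IV.2 and V.1, the smallest excess that a $\delta$-valid procedure can certify has exact order $(\log N/N)^{2/5}$ for $H_\infty$ and $N^{-1/2}$ for $H_2$. The rates differ although the same static controller is optimal for both norms.

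## VII. CONCLUSIONS

We have shown that $H_\infty$ and $H_2$ performance can be certified by LMIs without a disturbance record, a disturbance model or a noise bound. The guarantee needs the plant order, a lag bound, a random probing input, a known excitation level and independence of the noise.

For minimal plants tested in a stable loop without additional noise, the certified levels approach an attained nonzero optimum with exponents $2/5$ (up to a logarithm) and $1/2$. Neither exponent can be improved when the lag bound leaves a margin of two. The slower rate arises because noise can mask all of a spectral peak except its tip, which has height $\tau$ and width $\sqrt\tau$. Detecting the tip takes about $\tau^{-5/2}$ samples.

The order of our $H_\infty$ controller grows with $K$. We leave open whether this can be avoided, and for which plants the logarithm can be removed.

## APPENDIX

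### A. Proof of Lemma II.2

*i)* Each $g_i$ is sub-Gaussian with variance proxy one, so $\mathbb E\exp(g_i^2/4)\le\sqrt2$. By Jensen's inequality, $\mathbb E\exp(\sum g_i^2/(4k))\le\sqrt2$. Markov's inequality gives the claim, since $3\sqrt2<5$.

*ii)* Let $N'$ be the length of the interval. The matrix $\mathcal H_L^0(g)\mathcal H_L^0(g)^\top$ is the block Toeplitz matrix with symbol

$$
W(\omega)=\sum_{|k|<L}e^{jk\omega}\sum_tg(t+k)g(t)^\top,\qquad \mathbb EW(\omega)=N'I .
$$

Its distance from $N'I$ is therefore at most $\max_\omega\|W(\omega)-N'I\|$.

For a fixed $\omega$ and a fixed complex unit vector $a$, $a^*W(\omega)a$ is a quadratic form in the entries of $g$. Its matrix has norm at most $2L$ and squared Frobenius norm at most $2LN'$. The Hanson–Wright inequality [19] gives an absolute constant $c$ such that, for all $s>0$,

$$
\Pr\Big(|a^*W(\omega)a-N'|>c\big(\sqrt{LN's}+Ls\big)\Big)\le2e^{-s}.
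$$

Restricting $a$ to a $1/4$-net, whose size depends only on the dimension, loses at most a factor two. By Bernstein's inequality for trigonometric polynomials, restricting $\omega$ to a grid of spacing $1/L$ loses at most another factor two. A union bound over these $O(L)$ pairs gives

$$
\max_\omega\|W(\omega)-N'I\|=O_P\big(\sqrt{LN\log L}\big).
$$

Since $N'=N+O(L)$, this proves the claim for $\mathcal H_L^0$.

The matrix $\mathcal H_L(g)$ omits $O(L)$ nonzero columns of $\mathcal H_L^0(g)$. The two Gram matrices thus differ by a positive semidefinite matrix with expected trace $O(L^2)$. As $L^2\le\sqrt{LN}$, the claim follows for $\mathcal H_L$ as well. $\blacksquare$
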